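\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\drm}{\mathrm{d}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Limits to the stabilizability of nonlinear neural fields from thick subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bombach and Ragni proved that an Amari-type neural field can be stabilized in $L^2$ from a thick set if the coupling is moderate and the transfer function is close enough to linear. We study how far this extends. For every Lipschitz transfer function with two different nonnegative asymptotic slopes, however close to linear, we construct a Schwartz kernel and an initial state that grows exponentially under every control acting outside a prescribed ball. If, in addition, the derivative of the transfer function has a positive lower bound, we find the sharp geometric condition. For nondecreasing $W$, stabilizability for all kernels with $|\hat k(\xi)|\le C\euler^{-W(|\xi|)}$ is equivalent to thickness if $\int_1^\infty W(r)r^{-2}\,\drm r$ diverges, and to thickness at every scale if it converges. A similar classification holds for approximate controllability when $\hat k\neq0$ almost everywhere. Finally, for kernels whose Fourier transform is $C^2$-close to that of an unstable Gaussian, the largest deviation from linearity that guarantees open-loop stabilizability from outside a ball of large radius $R$ has exact order $R^{-2}$.
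\end{abstract}

\section{Introduction}
Amari's neural field equation \cite{amari} models neural activity by a linear decay and a nonlocal, nonlinear interaction. With an input $u$ confined to a control set $E\subseteq\RR^d$, it reads
\begin{equation}\label{eq:field}
\partial_t a=-\alpha a+\mu Kf(a)+\1_Eu,\quad a(0)=a_0\in L^2(\RR^d).
\end{equation}
Here $\alpha,\mu>0$, and $K$ is convolution with a real kernel $k$ in the Schwartz space $\cS$. The transfer function $f\in C^1(\RR)$ is globally Lipschitz with $f(0)=0$ and $f'(0)=1$. We write
\[
\kappa=\hat k,\qquad \kappa^*=\sup\re\kappa,\qquad \Lambda=\sup|f'-1|,
\]
and $B=-\alpha+\mu K$ for the generator of the linearization.

Control problems for neural fields arise in models of deep brain stimulation \cite{chaillet} and of visual illusions \cite{tpc}. Controllability results for $E=\RR^d$ are given in \cite{tpc,tc}. Bombach and Ragni \cite{br} consider thick control sets. Using a criterion from \cite{egst}, they show that for $\mu\kappa^*<2\alpha$ there is a linear feedback $F$ with $\|\euler^{t(B+\1_EF)}\|\le M\euler^{\omega t}$, $\omega<0$. By \cite[Corollary IV.1]{br}, this feedback stabilizes \eqref{eq:field} globally if
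\begin{equation}\label{eq:BR}
\mu\|k\|_{L^1}\Lambda<|\omega|/M.
\end{equation}
They also ask for the sharp geometric condition for approximate controllability, and suggest the Geometric Control Condition (GCC) as an intermediate step.

One might expect that a smallness condition such as \eqref{eq:BR} can be dropped. Indeed, the heat equation on a bounded domain is approximately controllable from any nonempty open subset for every globally Lipschitz nonlinearity \cite{fpz}. We show that neural fields behave differently. A model case is
\begin{equation}\label{eq:model}
f_\Lambda(\theta)=\theta+\Lambda\big(\sqrt{1+\theta^2}-1\big),\qquad 0<\Lambda<1,
\end{equation}
for which our results read as follows.

First, for every $\Lambda\in(0,1)$ and every ball there is a radial kernel with $\mu\kappa^*<2\alpha$ such that some initial state grows exponentially, whatever control is applied outside the ball (Corollary \ref{cor:ball}). Approximate controllability fails too, although the complement of a ball is thick and satisfies the GCC. If the ball may be large, kernels with such uncontrollable growth are dense among those with $\mu(1+\Lambda)\int k>\alpha$ (Theorem \ref{thm:dense}).

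Second, we determine which control sets work for all kernels with a prescribed Fourier decay, at any coupling (Theorem \ref{thm:class}). Thickness characterizes stabilizability exactly when the decay forces quasi-analyticity. For the full Schwartz class, the condition is thickness at every scale.

Third, let $E$ be the complement of a ball of large radius $R$, and let $k$ range over a small neighbourhood of an unstable Gaussian. The largest $\Lambda$ that guarantees open-loop stabilizability then has exact order $R^{-2}$ (Theorem \ref{thm:size}). For comparison, the right side of \eqref{eq:BR} decays faster than any power of $R$.

The counterexample rests on a compactly supported $\phi\ge0$ for which $K^*\phi$ is \emph{pointwise} close to a multiple of $\phi$. A nonzero $K$ has no compactly supported eigenfunction, but the two slopes of $f$ absorb the error. Testing a convex nonlinearity against a positive function is Kaplan's method \cite{kaplan}; a localized form of it obstructs the controllability of superlinear heat equations \cite{fcz}. For linear heat equations with a general integral kernel $k(x,y)$, analyticity gives controllability \cite{fclz}, while other kernels can produce unobservable eigenfunctions \cite[Remark 5.4]{olive}. The new point here is to construct $\phi$ for a convolution kernel close to a given one.

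Thickness and quasi-analyticity were combined for linear diffusive equations in \cite{am}, and quantitative thickness at small scales appears in \cite{ak}. Our positive results use a variant of an uncertainty principle of Jaye and Mitkovski \cite{jm}.

Section \ref{sec:prelim} collects notation and tools. The counterexample is built in Section \ref{sec:fail}, and the geometric conditions are derived in Section \ref{sec:geom}. Section \ref{sec:size} treats the size of the nonlinearity, and Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and standing assumptions}
All sets are measurable. Kernels, states and controls are real-valued. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\RR^d)$. The open ball of radius $R$ and the cube of side $L$, centered at $0$, are $B_R$ and $\Pi_L$. We set $\hat v(\xi)=\int\euler^{-\mathrm ix\cdot\xi}v(x)\,\drm x$, and $m(D)$ is the Fourier multiplier with symbol $m$. A \emph{cutoff} is a radial $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. The constant $C$ may change from line to line.

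A \emph{control} is any $u\in L^1_{\mathrm{loc}}([0,\infty);L^2)$. As $a\mapsto Kf(a)$ is globally Lipschitz on $L^2$, each control gives a unique locally absolutely continuous solution of \eqref{eq:field}.

\begin{definition}
We call $f$ \emph{rectifying} if the limits $s_\pm=\lim_{\theta\to\pm\infty}f(\theta)/\theta$ exist, are nonnegative and differ. We then set $s^*=\max(s_+,s_-)$. We call $f$ \emph{non-saturating} if $\inf f'>0$.
\end{definition}
The function \eqref{eq:model} has both properties. The softplus function $2\log((1+\euler^\theta)/2)$ is rectifying.

\begin{definition}
A set $E$ is $(L,\rho)$\emph{-thick} if $|E\cap(\Pi_L+x)|\ge\rho L^d$ for all $x\in\RR^d$. It is \emph{thick} if this holds for some $L,\rho>0$. It is \emph{thick at every scale} if for each $L>0$ it holds with some $\rho>0$.
\end{definition}

\begin{definition}
A \emph{weight} is a nondecreasing function $W:[0,\infty)\to[0,\infty)$, extended by $0$ to negative arguments. It is \emph{quasi-analytic} if $\int_1^\infty W(r)r^{-2}\,\drm r=\infty$. We set
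\[
\cS_W=\{k\in\cS:\ \sup_\xi\euler^{W(|\xi|)}|\hat k(\xi)|<\infty\}.
\]
\end{definition}
Thus $\cS_0=\cS$. Gaussians and the Mexican hat kernel of \cite{br} lie in $\cS_W$ for the quasi-analytic weight $W(r)=r$.

\subsection{Tools from harmonic analysis}
The first tool is due to Beurling, see \cite[Section VII.B]{koosis}.
\begin{theorem}\label{thm:beurling}
Let $m$ be a finite complex measure on $\RR^d$ with
\[
\int_1^\infty r^{-2}\log|m|(\RR^d\setminus B_r)\,\drm r=-\infty.
\]
If $\hat m$ vanishes on a set of positive measure, then $m=0$.
\end{theorem}
The reference treats $d=1$, which implies the general case. By polar coordinates, every point lies on a line that meets the zero set in positive length. On this line, $\hat m$ is the Fourier transform of a measure on $\RR$ whose tails are bounded by those of $m$. Hence it vanishes on the whole line.

The second tool is \cite[Theorem 2]{kov}.
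\begin{theorem}\label{thm:kov}
For $n\in\NN$ and $\rho>0$ there is $C$ with the following property. If $E\subseteq\RR$ is $(L,\rho)$-thick, $v\in L^2(\RR)$, and $\hat v$ is supported in a union of $n$ intervals of length $1/L$, then $\|v\|\le C\|\1_Ev\|$.
\end{theorem}

Finally, let $W_n(r)=nW(nr)$ and $\cA_W=\bigcap_{n\in\NN}\cS_{W_n}\subseteq\cS_W$. The construction in the next lemma goes back to Ingham \cite{ingham}.
\begin{lemma}\label{lem:ingham}
The space $\cA_W$ is closed under dilations, under products, and under Fourier multipliers whose symbols grow at most polynomially together with all derivatives. If $W$ is not quasi-analytic, then $\cA_W$ contains a radial probability density in $C_c^\infty$.
\end{lemma}
\begin{proof}
Dilations are clear. For products, note that in $\int\hat g(\eta)\hat h(\xi-\eta)\,\drm\eta$ one argument has length at least $|\xi|/2$. For multipliers, use that $|m||\hat g|^{1/2}$ is bounded.

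If $W$ is not quasi-analytic, choose $t_n\ge n$ with $\int_{t_n}^\infty W_n(r)r^{-2}\,\drm r\le2^{-n}$. The weight $\tilde W(r)=\sqrt r+\sum_nW_n(r)\1_{[t_n,\infty)}(r)$ is not quasi-analytic, and $\cS_{\tilde W}\subseteq\cA_W$. With $r_n=\inf\{r\ge1:\tilde W(r)\ge n\}$ we have
\[
\sum_n r_n^{-1}\le\int_1^\infty\tilde W(r)r^{-2}\,\drm r<\infty.
\]
Take a radial probability density $g\in C_c^\infty$ with $|\hat g|\le\euler^{-1}$ outside $B_1$. The infinite convolution of the densities $r_n^dg(r_n\cdot)$ is smooth and compactly supported. Its Fourier transform $\prod_n\hat g(\xi/r_n)$ is bounded by $\euler^{1-\tilde W(|\xi|)}$ for $|\xi|\ge1$.
\end{proof}
For such $W$, mollification shows that $\cA_W$ contains a cutoff and that every kernel is a limit in $\cS$ of kernels in $\cA_W\cap C_c^\infty$.

\section{Failure of stabilizability}\label{sec:fail}
We first fix the control properties under study. All of them are global.
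\begin{definition}
The system \eqref{eq:field} is \emph{open-loop stabilizable} if there are $M\ge1$ and $\omega<0$ such that each $a_0\in L^2$ admits a control with
\[
\|u\|_{L^2((0,\infty);L^2)}\le M\|a_0\|,\quad \|a(t)\|\le M\euler^{\omega t}\|a_0\|.
\]
It is \emph{closed-loop stabilizable} if this is achieved by $u=F(a)$ for a globally Lipschitz map $F:L^2\to L^2$. It is \emph{approximately controllable} in time $T$ if, for each $a_0$, the reachable states $a(T)$ are dense in $L^2$.
\end{definition}

The substitution $(a,u,f)\mapsto(-a,-u,-f(-\cdot))$ exchanges $s_+$ and $s_-$. For rectifying $f$ we may therefore assume $s_-<s_+$. Then for each $s\in(s_-,s_+)$ there are $h>0$ and $c_f\ge0$ with
\begin{equation}\label{eq:cone}
f(\theta)\ge s\theta+h|\theta|-c_f\qquad(\theta\in\RR).
\end{equation}

\begin{lemma}\label{lem:obs}
Assume \eqref{eq:cone} with $s,h>0$. Let $\nu>0$, and let $\phi\in L^1\cap L^2$ be nonnegative and nonzero with
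\begin{equation}\label{eq:mode}
|K^*\phi-\nu\phi|\le\frac{h}{s+h}\,\nu\phi\quad\text{on }\RR^d.
\end{equation}
Set $\gamma=\mu\nu s-\alpha$.
\begin{enumerate}
\item[(a)] If $\phi=0$ a.e.\ on $E$, then \eqref{eq:field} is not approximately controllable in any time. If also $\gamma>0$ and $a_0=N\phi$ with $N$ large, then $\|a(t)\|\ge\euler^{\gamma t}$ for all $t\ge0$ and all controls.
\item[(b)] If $\gamma>0$ and $\inf_x\|\1_E\phi(\cdot-x)\|=0$, then \eqref{eq:field} is not open-loop stabilizable.
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize $\|\phi\|=1$ and let $\psi=K^*\phi$. By \eqref{eq:mode}, we have $\psi\ge\frac s{s+h}\nu\phi\ge0$, and hence $s|\psi-\nu\phi|\le h\psi$. Thus, pointwise,
\[
\psi f(a)\ge s\psi a+h\psi|a|-c_f\psi\ge s\nu\phi a-c_f\psi.
\]
Integrating, with $C_1=\mu c_f\|\psi\|_{L^1}$, we get
\[
\langle-\alpha a+\mu Kf(a),\phi\rangle\ge\gamma\langle a,\phi\rangle-C_1.
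\]
The control does not appear in the derivative of $y(t)=\langle a(t),\1_{E^c}\phi\rangle$. Therefore
\begin{equation}\label{eq:ode}
y'\ge\gamma y-C_1-C_2\|\1_E\phi\|\,\|a\|,
\end{equation}
where $C_2=\alpha+|\gamma|+\mu\|K\|\sup|f'|$.

In case (a) the last term vanishes. So $y(T)$ has a lower bound independent of $u$, and the reachable states lie in a closed half-space. If $\gamma>0$ and $a_0=N\phi$, then $\|a(t)\|\ge y(t)\ge(N-C_1/\gamma)\euler^{\gamma t}$.

In case (b), suppose that the system is stabilizable with constant $M$. Translating $\phi$ preserves \eqref{eq:mode} and $C_1$, so we may assume $\|\1_E\phi\|\le1/2$ and $C_2M\|\1_E\phi\|\le\gamma/4$. Take $a_0=N\phi$ with $N>4C_1/\gamma$. Along the stabilized trajectory, $y(0)\ge3N/4$ and \eqref{eq:ode} gives $y'\ge\gamma(y-N/2)$. Hence $y\to\infty$, a contradiction.
\end{proof}

It remains to achieve \eqref{eq:mode} with compactly supported $\phi$. We truncate a slowly varying function and its image by the same cutoff, which preserves their ratio. We then define the kernel by division in Fourier space. A mild singularity of $\phi$ at the origin keeps the denominator large.

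\begin{proposition}\label{prop:construct}
Let $k_0$ be a kernel with $\int\euler^{|x|}|k_0|\,\drm x<\infty$. Set $\kappa_0=\hat k_0$ and assume $\nu=\kappa_0(0)>0$. Let $j=2$ if $k_0$ is even and $j=1$ otherwise, and fix a cutoff $\chi$. There are $C_0,A_0>0$ such that for $0<\varepsilon\le1/2$ and $A\ge A_0$ there exist a kernel $k$ and a nonzero $\phi\in C_c(B_{A/\varepsilon})$, $\phi\ge0$, with
\begin{gather}
|K^*\phi-\nu\phi|\le C_0\varepsilon^j\phi,\label{eq:close}\\
\kappa(\xi)-\kappa_0(\xi)=\varepsilon^jm_{\varepsilon,A}(\xi/\varepsilon).\label{eq:pert}
\end{gather}
Here $m_{\varepsilon,A}\to0$ in $\cS$ as $A\to\infty$, uniformly in $\varepsilon$. Moreover, $k$ is radial if $k_0$ is, $k\in\cA_W$ if $k_0,\chi\in\cA_W$, and $\kappa\ne0$ a.e.\ if $C_0\varepsilon^j<\nu$.
\end{proposition}
\begin{proof}
\emph{a) The profile.} Let $g(x)=\euler^{-|x|}$ and $G=g*g$. Then $P=1/\hat G$ is a positive multiple of the polynomial $(1+|\xi|^2)^{d+1}$. Since $|\nabla g|\le g$ a.e., the function $G$ is $C^2$, and its first and second derivatives in any unit direction are bounded in modulus by $G$. Also $G(x+y)\le\euler^{|y|}G(x)$.

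Set $K_\varepsilon=\kappa_0(\varepsilon D)$, so that $K_\varepsilon G(x)=\int k_0(y)G(x-\varepsilon y)\,\drm y$. In Taylor's formula, the linear term integrates to zero if $k_0$ is even. Hence
\begin{equation}\label{eq:taylor}
|K_\varepsilon G-\nu G|\le C_0\varepsilon^jG
\end{equation}
with $C_0=\int|y|^j\euler^{|y|/2}|k_0(y)|\,\drm y$.

\emph{b) The tails.} Let $T_\varepsilon=\varepsilon^{-j}(K_\varepsilon-\nu)$. Its symbol $t_\varepsilon$ satisfies
\[
|\partial^\beta t_\varepsilon(\xi)|\le C_\beta(1+|\xi|)^{j-|\beta|}
\]
uniformly in $\varepsilon$. For $|\beta|<j$ this is Taylor's formula. For $|\beta|\ge j$ it follows from $\kappa_0\in\cS$ and $1+\varepsilon|\xi|\ge\varepsilon(1+|\xi|)$. In particular, the operators $T_\varepsilon$ are equicontinuous on $\cS$.

If $U$ is $G$ or $T_\varepsilon G$, then $|\partial^\beta\hat U(\xi)|\le C_\beta(1+|\xi|)^{-|\beta|}$. So $x^\beta\partial^{\beta'}U$ is bounded whenever $|\beta|>|\beta'|+d$, uniformly in $\varepsilon$. With $\chi_A=\chi(\cdot/A)$ it follows that, as $A\to\infty$,
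\begin{equation}\label{eq:tails}
(1-\chi_A)G\to0,\qquad(1-\chi_A)T_\varepsilon G\to0
\end{equation}
in $\cS$, uniformly in $\varepsilon$.

\emph{c) The kernel.} Set $\Phi=\chi_AG$ and $\Psi=\chi_AK_\varepsilon G$, and note that $\Psi\in C_c^\infty$. By \eqref{eq:tails}, $P\hat\Phi=1-r_A$ with $r_A\to0$ in $\cS$. For large $A$, therefore, $\hat\Phi$ has no real zeros. All derivatives of $1/\hat\Phi=P/(1-r_A)$ are then polynomially bounded, uniformly in $A$. Define
\[
\kappa(\varepsilon\xi)=\hat\Psi(\xi)/\hat\Phi(\xi),\qquad\phi(x)=\Phi(\varepsilon x).
\]
Then $k$ is a real Schwartz function and $K\phi=\Psi(\varepsilon\cdot)$. Since $\phi$ is even, $K^*\phi(x)=K\phi(-x)$. Thus \eqref{eq:close} follows on multiplying \eqref{eq:taylor} by $\chi_A$.

Next, $(\kappa-\kappa_0)(\varepsilon\xi)\,\hat\Phi(\xi)$ is the Fourier transform of
\[
\Psi-K_\varepsilon\Phi=\varepsilon^j\big[T_\varepsilon((1-\chi_A)G)-(1-\chi_A)T_\varepsilon G\big].
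\]
The bracket tends to $0$ in $\cS$, uniformly in $\varepsilon$, by step b). This proves \eqref{eq:pert}.

Each operation used preserves radial symmetry and, by Lemma \ref{lem:ingham}, membership in $\cA_W$. If $C_0\varepsilon^j<\nu$, then $\Psi\ne0$, so the real-analytic function $\hat\Psi$ is nonzero a.e.
\end{proof}

We can now state the counterexample.
\begin{theorem}\label{thm:dense}
Let $f$ be rectifying, and let $W$ be a weight that is not quasi-analytic. Let $k_0$ be a kernel and $0<\gamma<\mu s^*\int k_0-\alpha$. Every neighbourhood of $k_0$ in $\cS$ contains a kernel $k\in\cA_W$ for which there are $R>0$ and $a_0\in C_c(B_R)$ such that
\[
\|a(t)\|\ge\euler^{\gamma t}\qquad(t\ge0)
\]
for every $E\subseteq\RR^d\setminus B_R$ and every control.
\end{theorem}
\begin{proof}
By density we may assume $k_0\in\cA_W\cap C_c^\infty$. Let $\nu=\int k_0$, and choose $s,h$ in \eqref{eq:cone} with $\mu\nu s-\alpha\ge\gamma$. Apply Proposition \ref{prop:construct} with $\chi\in\cA_W$ and with $\varepsilon$ so small that $C_0\varepsilon^j\le\nu h/(s+h)$. Then \eqref{eq:mode} holds, and $k\to k_0$ in $\cS$ as $A\to\infty$. Lemma \ref{lem:obs}(a) gives the claim with $R=A/\varepsilon$.
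\end{proof}

\begin{corollary}\label{cor:ball}
Let $f$ and $W$ be as in Theorem \ref{thm:dense}. Let $r>0$ and $\nu>\alpha/(\mu s^*)$. There is a radial kernel $k\in\cS_W$, with $\kappa\ne0$ a.e.\ and with $\kappa^*$ and $\|k\|_{L^1}$ arbitrarily close to $\nu$, such that the following holds.
\begin{enumerate}
\item[(a)] If $|E\cap(B_r+x)|=0$ for some $x$, then some initial state grows exponentially under every control, and \eqref{eq:field} is not approximately controllable in any time.
\item[(b)] If $\inf_x|E\cap(B_r+x)|=0$, then \eqref{eq:field} is not open-loop stabilizable.
\end{enumerate}
\end{corollary}
\begin{proof}
In the preceding proof, take a radial $k_0\ge0$ in $\cA_W\cap C_c^\infty$ with integral $\nu$. Replace the resulting pair $k,\phi$ by $\lambda^dk(\lambda\cdot),\phi(\lambda\cdot)$. This preserves \eqref{eq:mode}, $\kappa^*$, $\|k\|_{L^1}$ and membership in $\cA_W$. For large $\lambda$ we have $\phi\in C_c(B_r)$. Apply Lemma \ref{lem:obs} to the translates of $\phi$.
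\end{proof}

If $s^*>1/2$, as for $f_\Lambda$, the kernel can be chosen with $\mu\kappa^*<2\alpha$. For thick $E$, the linearization is then stabilizable by \cite{br}.

For convex, non-saturating $f$ the lower bound on $\nu$ is optimal. Indeed, let $u=0$ and $J=\int_{\RR^d}\int_0^{a(x)}f(\theta)\,\drm\theta\,\drm x$. Since $f'\le s^*$, we have $J'\le(\mu s^*\kappa^*-\alpha)\langle f(a),a\rangle$. Both $J$ and $\langle f(a),a\rangle$ are comparable to $\|a\|^2$. So the field is exponentially stable without control when $\mu s^*\kappa^*<\alpha$.

\section{The sharp geometric condition}\label{sec:geom}
The counterexample needs a nonzero function in the range of $K^*$ that vanishes on $E$. The next lemma excludes this quantitatively. Case (i) is a variant of the uncertainty principle in \cite{jm}. We include a proof that needs only monotonicity of $W$.

\begin{lemma}\label{lem:ucp}
Assume one of the following:
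\begin{enumerate}
\item[(i)] $E$ is thick and $k\in\cS_W$ with $W$ quasi-analytic;
\item[(ii)] $E$ is thick at every scale.
\end{enumerate}
Then for each $\varepsilon>0$ there is $C_\varepsilon$ such that for all $v\in L^2$,
\begin{equation}\label{eq:ucp}
\|K^*v\|^2\le C_\varepsilon^2\|\1_EK^*v\|^2+\varepsilon^2\|v\|^2.
\end{equation}
\end{lemma}
\begin{proof}
In case (ii), set $W=0$. If the claim fails, there are $g_n=K^*v_n$ with $\|v_n\|=1$, $\|g_n\|\ge\varepsilon$ and $\|\1_Eg_n\|\le\|K\|/n$.

\emph{a) Localization.} Fix $\vartheta\in\cS$ with $\|\vartheta\|=1$ and $\supp\hat\vartheta\subset B_1$. Set $g_{n,y}=\vartheta\,g_n(\cdot+y)$ and
\[
Q(g)=\int|x|^2|g|^2\,\drm x+\int(1+|\xi|)^{d+1}\euler^{W(|\xi|-1)}|\hat g|^2\,\drm\xi.
\]
By the theorems of Fubini and Plancherel,
\begin{gather*}
\int\|g_{n,y}\|^2\,\drm y=\|g_n\|^2,\\
\int\|\1_{E-y}\,g_{n,y}\|^2\,\drm y=\|\1_Eg_n\|^2,\\
\int|\hat g_{n,y}|^2\,\drm y=(2\pi)^{-d}\,|\hat\vartheta|^2*|\hat g_n|^2.
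\end{gather*}
The function $(2+|\xi|)^{d+1}\euler^{W(|\xi|)}|\kappa(\xi)|^2$ is bounded, so $\int Q(g_{n,y})\,\drm y\le C$. Comparing integrals in $y$, we find $y_n$ such that $g_{n,y_n}\neq0$ and $h_n=g_{n,y_n}/\|g_{n,y_n}\|$ satisfies
\[
Q(h_n)+n^2\|\1_{E-y_n}h_n\|^2\le C,
\]
with $C$ independent of $n$.

\emph{b) Passage to the limit.} The bound on $Q$ makes $(h_n)$ precompact in $L^2$. Along a subsequence, $h_n\to g$ in $L^2$ and $\1_{E-y_n}\to w$ weakly-$*$ in $L^\infty$. Then $\|g\|=1$, $Q(g)<\infty$ and $\int w|g|^2=0$. By Cauchy--Schwarz,
\[
\int_{|\xi|\ge r}|\hat g|\,\drm\xi\le C\euler^{-W(r-1)/2}\qquad(r\ge0),
\]
so $g$ is continuous. If $E$ is $(L,\rho)$-thick, then $w$ has integral at least $\rho L^d$ over every translate of $\Pi_L$. Hence the zero set of $g$ meets every such cube in positive measure. In case (i), Theorem \ref{thm:beurling} gives $g=0$. In case (ii), the zero set is dense, and again $g=0$. This contradicts $\|g\|=1$.
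\end{proof}

By duality, the activity on $E$ can cancel almost all of the signal sent from $E^c$. A standard high-gain argument turns this into a feedback law.

\begin{proposition}\label{prop:feedback}
Let $f$ be non-saturating, and assume (i) or (ii) of Lemma \ref{lem:ucp}. Then for every $\mu>0$, the system \eqref{eq:field} is closed-loop stabilizable with any rate $\omega\in(-\alpha,0)$.
\end{proposition}
\begin{proof}
Let $\ell=\sup f'$ and choose $\varepsilon>0$ with $-\alpha+\mu\ell\varepsilon<\omega$. By \eqref{eq:ucp}, the map $(C_\varepsilon\1_EK^*v,\varepsilon v)\mapsto K^*v$ extends to a linear contraction $L^2\oplus L^2\to L^2$. Taking adjoints, as in Douglas' lemma \cite{douglas}, we obtain bounded operators $X,Y$ with
\[
K=K\1_EX+\varepsilon Y,\qquad\|Y\|\le1.
\]
Define
\[
b=\1_{E^c}a,\quad H(b)=f^{-1}(-\1_EXf(b)),\quad\zeta=\1_Ea-H(b).
\]
The map $H$ is globally Lipschitz on $L^2$, satisfies $H(0)=0$, and takes values in $L^2(E)$. We use the feedback $u=-N\zeta$ with $N$ large.

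Since $f(a)=f(b)+f(\1_Ea)$, we have
\[
Kf(a)=K\big(f(\1_Ea)-f(H(b))\big)+\varepsilon Yf(b).
\]
Thus $\|Kf(a)\|\le\ell\|K\|\|\zeta\|+\ell\varepsilon\|b\|$. The curve $H(b(t))$ is locally Lipschitz in a Hilbert space, so it is differentiable a.e., with $\|H(b)'\|\le C\|b'\|$. Now
\begin{align*}
b'&=-\alpha b+\mu\1_{E^c}Kf(a),\\
\zeta'&=-N\zeta-\alpha(\zeta+H(b))+\mu\1_EKf(a)-H(b)'.
\end{align*}
Therefore, for a.e.\ $t$ and with $C$ independent of $N$,
\begin{align*}
\|b\|'&\le(-\alpha+\mu\ell\varepsilon)\|b\|+C\|\zeta\|,\\
\|\zeta\|'&\le-N\|\zeta\|+C(\|b\|+\|\zeta\|).
\end{align*}
For large $N$, the function $V=\|b\|+N^{-1/2}\|\zeta\|$ satisfies $V'\le\omega V$. As $V$ is comparable to $\|a\|$, both $a$ and $u$ obey the required bounds.
\end{proof}

In particular, Gaussian and Mexican hat kernels require neither $\mu\kappa^*<2\alpha$ nor \eqref{eq:BR} when $f$ is non-saturating. Together with Section \ref{sec:fail}, this yields the classification.

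\begin{theorem}\label{thm:class}
Let $f$ be rectifying and non-saturating, let $\alpha,\mu,T>0$, and let $W$ be a weight. Consider the following properties of $E$:
\begin{enumerate}
\item[(S)] \eqref{eq:field} is stabilizable for every kernel $k\in\cS_W$;
\item[(A)] \eqref{eq:field} is approximately controllable in time $T$ for every kernel $k\in\cS_W$ with $\kappa\ne0$ a.e.
\end{enumerate}
Here (S) may be read in the open-loop or the closed-loop sense.

If $W$ is quasi-analytic, then (S) holds if and only if $E$ is thick, and (A) holds if and only if $|E|>0$.

Otherwise, (S) holds if and only if $E$ is thick at every scale, and (A) holds if and only if $E$ meets every ball in positive measure.
\end{theorem}
\begin{proof}
\emph{a) Sufficiency.} For (S), use Proposition \ref{prop:feedback}. For (A), suppose $\1_EK^*v=0$. The function $K^*v$ is continuous, and $\int_{|\xi|\ge r}|\kappa\hat v|\,\drm\xi\le C\euler^{-W(r)/2}$. So $K^*v=0$, by Theorem \ref{thm:beurling} in the first case and by continuity in the second. As $\kappa\neq0$ a.e., we get $v=0$. Hence $K\1_E$ has dense range.

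Given $a_0,a_1\in L^2$ and $\varepsilon>0$, let $p$ be the affine path from $\1_{E^c}a_0$ to $\1_{E^c}a_1$ on $[0,T]$. There is a step function $w:[0,T]\to L^2(E)$ with
\[
\int_0^T\|p'+\alpha p-\mu Kf(p)-\mu Kw\|\,\drm t<\varepsilon.
\]
Approximate $f^{-1}(w)$ in $L^1((0,T);L^2(E))$ by a smooth path $q$ from $\1_Ea_0$ to $\1_Ea_1$, so closely that this inequality holds with $f(q)$ in place of $w$. Solve
\[
b'=-\alpha b+\mu\1_{E^c}K(f(b)+f(q)),\qquad b(0)=p(0).
\]
Gronwall's lemma gives $\|b(T)-p(T)\|\le C\varepsilon$, with $C$ independent of $q$ and $\varepsilon$. Then $a=b+q$ solves \eqref{eq:field} with the continuous control $u=q'+\alpha q-\mu\1_EKf(a)$, and $\|a(T)-a_1\|\le C\varepsilon$.

\emph{b) Necessity.} If $W$ is not quasi-analytic, both claims follow from Corollary \ref{cor:ball}. Let $W$ be quasi-analytic. For a cutoff $\chi$, the symbol $\sum_n2^{-n}\euler^{-W(n)}\chi(\xi/n)$ is positive and defines a kernel in $\cS_W$. So (A) is not vacuous, and it clearly fails if $|E|=0$.

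If $E$ is not thick, there are $x_n$ with $|E\cap(\Pi_n+x_n)|\le1/n$. Fix $s,h$ as in \eqref{eq:cone}. Take a kernel with $\kappa\in C_c^\infty$ and $\nu=\kappa(0)>\alpha/(\mu s)$. The function $\phi(x)=(1+\varepsilon|x|)^{-d-1}$ satisfies
\[
|\phi(x+y)-\phi(x)|\le\big((1+\varepsilon|y|)^{d+1}-1\big)\phi(x),
\]
so \eqref{eq:mode} holds for small $\varepsilon$. Since $\|\1_E\phi(\cdot-x_n)\|\to0$, Lemma \ref{lem:obs}(b) shows that (S) fails.
\end{proof}

\section{Admissible size of the nonlinearity}\label{sec:size}
For general kernels, some smallness condition on $\Lambda$ is thus unavoidable. To find its correct order, we use the Hautus-type quantity
\[
\sigma(E)=\inf\|(z-B^*)v\|.
\]
The infimum runs over $\re z\ge0$ and complex-valued $v$ with $\|v\|=1$ and $\1_Ev=0$; compare the distance to uncontrollability in \cite{eising}. The next proof combines a Fourier transform in time, as in \cite{bz}, with duality in weighted spaces, as in \cite{fi}.

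\begin{proposition}\label{prop:hautus}
If $\mu\|K\|\Lambda<\sigma(E)$, then \eqref{eq:field} is open-loop stabilizable.
\end{proposition}
\begin{proof}
Fix $\mu\|K\|\Lambda<\sigma_3<\sigma_2<\sigma_1<\sigma(E)$ and $\omega<0$ with $|\omega|\le\sigma(E)-\sigma_1$. Let $\tau_0=\|B\|+\sigma_1$. For $\re z\ge\omega$ and all $v$,
\[
\sigma_1\|v\|\le\|(z-B^*)v\|+2\tau_0\|\1_Ev\|.
\]
This is trivial for $|z|\ge\tau_0$. For $|z|<\tau_0$, apply the definition of $\sigma(E)$ to $z-\omega$ and $\1_{E^c}v$. Squaring, we find $C_*$ with
\begin{equation}\label{eq:hautus}
\sigma_2^2\|v\|^2\le\|(z-B^*)v\|^2+C_*^2\|\1_Ev\|^2.
\end{equation}

\emph{a) A weighted estimate.} Let $\cH=L^2((0,\infty);L^2)$. For large $T$, set $\tau(t)=\max(\omega,\tau_0-t/T^2)$ and
\[
\cL v=\big(-v'+(\tau-B^*)v,\ C_*\1_Ev\big)\in\cH^2.
\]
We claim that
\begin{equation}\label{eq:carleman}
\sigma_3\|v\|_\cH\le\|\cL v\|_{\cH^2}\qquad(v\in C_c^1([0,\infty);L^2)),
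\end{equation}
with no condition on $v(0)$. Choose a real $\vartheta\in C_c^\infty((-1,1))$ such that $\vartheta_n(t)=\vartheta(t/T-n)$ satisfies $\sum_{n\ge0}\vartheta_n^2=1$ on $[0,\infty)$. Let $v_n=\vartheta_nv$, and let $\cL_n$ be $\cL$ with $\tau$ frozen at $\tau(nT)$. Then
\[
\sigma_2\|v_n\|_\cH\le\|\cL_nv_n\|_{\cH^2}.
\]
For $n\ge1$ this follows from \eqref{eq:hautus} and Plancherel's theorem in $t$. For $n=0$ it follows from
\[
\int_0^\infty\!\langle-v_0'+(\tau_0-B^*)v_0,v_0\rangle\,\drm t\ge\tfrac12\|v_0(0)\|^2+\sigma_1\|v_0\|_\cH^2.
\]
At time $t$, the difference $\cL_nv_n-\vartheta_n\cL v$ has norm at most $C\|v(t)\|/T$, and it vanishes unless $|t-nT|<T$. Summing squares gives $\sigma_2\|v\|_\cH\le\|\cL v\|_{\cH^2}+CT^{-1}\|v\|_\cH$. This proves \eqref{eq:carleman} for large $T$, which we now fix.

\emph{b) Duality.} For $g\in\cH$, the functional $\cL v\mapsto\langle g,v\rangle_\cH$ has norm at most $\|g\|_\cH/\sigma_3$. Let $(p_g,q_g)$ be its Riesz representative in the closure of the range of $\cL$. It depends linearly on $g$ and obeys the same bound. Testing against all $v$ shows that
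\[
p_g'+(\tau-B)p_g=g-C_*\1_Eq_g,\qquad p_g(0)=0.
\]

\emph{c) Fixed point.} Set $\cN(a)=\mu K(f(a)-a)$, $w(t)=\exp\int_0^t\tau$ and $b(t)=\euler^{-t}a_0$. The map
\[
g\mapsto w^{-1}\cN\big(w(p_g+b)\big)-(\tau-1-B)b
\]
is a contraction on $\cH$, with constant $\mu\|K\|\Lambda/\sigma_3<1$. Its fixed point satisfies $\|g\|_\cH\le C\|a_0\|$. The pair $a=w(p_g+b)$, $u=-C_*wq_g$ solves \eqref{eq:field}. The $\cH$-norms of $p_g$, $p_g'$ and $q_g$ are at most $C\|a_0\|$, and hence so is $\sup_t\|p_g(t)\|$. Since $w(t)\le C\euler^{\omega t}$, the claim follows.
\end{proof}

The following theorem applies, for instance, to every Gaussian $k_0$ with $\mu\int k_0>\alpha$.

\begin{theorem}\label{thm:size}
Let $k_0$ be an even kernel with $\int\euler^{|x|}|k_0|\,\drm x<\infty$ and $\mu\int k_0>\alpha$. Assume that the gradient and the Hessian matrix of $\kappa_0=\hat k_0$ do not both vanish at any point where $\kappa_0>0$. Let $\mathcal U_\delta$ be the set of kernels with $\|\kappa-\kappa_0\|_{C^2(\RR^d)}\le\delta$. For each sufficiently small $\delta>0$ there are $c_1,c_2,R_0>0$ such that the following holds for $R\ge R_0$ and $E=\RR^d\setminus B_R$.
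\begin{enumerate}
\item[(a)] If $\Lambda\le c_1R^{-2}$, then \eqref{eq:field} is open-loop stabilizable for every $k\in\mathcal U_\delta$.
\item[(b)] If $f=f_\Lambda$ with $\Lambda=c_2R^{-2}$, then there are $k\in\mathcal U_\delta$ and an initial state that grows exponentially under every control.
\end{enumerate}
If $d=1$, then (a) also holds for every $(R,\rho)$-thick set $E$, with $c_1$ depending on $\rho$.
\end{theorem}
\begin{proof}
(a) By Proposition \ref{prop:hautus}, it suffices to bound $\sigma(E)$ below by a multiple of $R^{-2}$, uniformly in $k\in\mathcal U_\delta$. Cover the compact set $\{\mu\kappa_0\ge\alpha/2\}$ by finitely many balls $U_i$. Choose them so that on $U_i$ the first or the second derivative of $\kappa_0$ in some direction $\mathbf e_i$ is bounded away from $0$. For small $\delta$, the same holds uniformly for $\beta=\mu\re\kappa-\alpha$, and $\beta\le-\alpha/4$ outside $\bigcup_iU_i$.

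Let $\re z\ge0$, $0<\eta<\min(1,\alpha/4)$ and $Z=\{|\beta-\re z|\le\eta\}$. Then $Z\subseteq\bigcup_iU_i$ and
\begin{equation}\label{eq:offZ}
\|(z-B^*)v\|\ge\eta\,\|\1_{Z^c}(D)v\|.
\end{equation}
On each chord of $U_i$ parallel to $\mathbf e_i$, the function $\beta$ is uniformly monotone, convex or concave. So $Z$ meets the chord in at most two intervals, each of length at most $C\sqrt\eta$.

Let $v$ vanish outside $B_R$. On each line, $\hat v$ is the Fourier transform of a function in $L^2([-R,R])$. Hence $\sup|\hat v|^2\le\frac R\pi\int|\hat v|^2$ along the line. By Fubini's theorem,
\[
\|\1_Z(D)v\|^2\le CR\sqrt\eta\,\|v\|^2.
\]
If $\eta$ is a small multiple of $R^{-2}$, then \eqref{eq:offZ} gives $\sigma(E)\ge\eta/2$.

If $d=1$ and $\eta$ is a small multiple of $R^{-2}$, then $Z$ is covered by a bounded number of intervals of length $1/R$. Let $E$ be $(R,\rho)$-thick and $\1_Ev=0$. Theorem \ref{thm:kov} gives
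\[
\|\1_Z(D)v\|\le C\|\1_E\1_Z(D)v\|=C\|\1_E\1_{Z^c}(D)v\|.
\]
So $\|v\|\le C\|\1_{Z^c}(D)v\|$, and \eqref{eq:offZ} gives $\sigma(E)\ge\eta/C$.

(b) Use Proposition \ref{prop:construct} with $j=2$. By \eqref{eq:pert}, $\|\kappa-\kappa_0\|_{C^2}\le\|m_{\varepsilon,A}\|_{C^2}$. We can therefore fix $A$ such that $k\in\mathcal U_\delta$ for all $\varepsilon$. Take $\varepsilon=A/R$ and $\Lambda=2C_0A^2/(\nu R^2)$, with $R$ so large that $\varepsilon\le1/2$ and $\Lambda<1$. The function $f_\Lambda$ satisfies \eqref{eq:cone} with $s=1$ and $h=c_f=\Lambda$. Since $C_0\varepsilon^2=\nu\Lambda/2\le\nu\Lambda/(1+\Lambda)$, Lemma \ref{lem:obs}(a) applies with $\gamma=\mu\nu-\alpha>0$.
\end{proof}

The set $\RR\setminus B_R$ is $(2R/(1-\rho),\rho)$-thick. So for $d=1$, fixed $\rho\in(0,1)$ and kernels in $\mathcal U_\delta$, the order $L^{-2}$ is exact for the whole family of $(L,\rho)$-thick sets.

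We finally compare with \eqref{eq:BR}. Let $F,M,\omega$ be as there. If $\1_Ev=0$, then $B^*v=(B+\1_EF)^*v$, and the resolvent bound gives $\sigma(E)\ge|\omega|/M$. Thus \eqref{eq:BR} implies the hypothesis of Proposition \ref{prop:hautus}.

The gap between the two conditions is large. Fix a kernel with $\mu\kappa^*>\alpha$, and let $E=\RR^d\setminus B_R$. Take a real $a_0$ of norm $1$ with $\hat a_0\in C_c^\infty(\{\mu\re\kappa>\alpha\})$. Then $v(t)=\euler^{-tB^*}a_0$ and $v'(t)$ are bounded in $\cS$ for $t\ge0$. For $a(t)=\euler^{t(B+\1_EF)}a_0$ and $y=\langle a,\1_{E^c}v\rangle$, we get for every $n$
\[
|y'|=|\langle a,(\partial_t+B^*)\1_Ev\rangle|\le C_nR^{-n}M\euler^{\omega t}.
\]
For large $R$ we have $y(0)\ge1/2$, while $y(t)\to0$. Hence $|\omega|/M\le2C_nR^{-n}$ for every stabilizing linear feedback.

\section{Discussion}\label{sec:disc}
The smallness assumption on the nonlinearity in \cite{br} reflects a real obstruction. For rectifying transfer functions and general Schwartz kernels, one uncontrolled ball can defeat every input. For non-saturating transfer functions, the obstruction disappears if the kernel class is quasi-analytic or the control set is thick at every scale. For transfer functions with both properties, Theorem \ref{thm:class} also answers the question of \cite{br} on approximate controllability, uniformly over each kernel class.

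Several questions remain. Theorem \ref{thm:class} concerns classes of kernels and does not decide every individual kernel. Bounded sigmoids such as $\tanh$ are neither rectifying nor non-saturating, so the theorem does not cover them. Our counterexamples are arbitrarily close to nonnegative, compactly supported kernels, but we do not obtain examples that have either property themselves.

Theorem \ref{thm:size}(a) provides open-loop controls only, and we do not know whether a Lipschitz feedback attains the same order. We also leave open whether the order $L^{-2}$ is correct for all $(L,\rho)$-thick sets in dimension $d\ge2$.

\end{document}
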